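# Null Calibration of Approximate Bayes Factors in Linear Mixed Models: A Bound for Every Kinship Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the finite-sample null behavior of the approximate Bayes factors that Wen (2014) derived for the linear mixed model. These are indexed by a parameter $\kappa\in[0,1]$, and all values of $\kappa$ share one asymptotic justification. We prove that the member $\kappa=0$, computed from error contrasts, has null expectation bounded by an absolute constant. The bound holds for every sample size, kinship matrix, heritability, SNP set and pre-specified effect prior. The best constant is at least $1.48$, and no such constant exists for any $\kappa>0$. For $\kappa<1$, we also show that the associated quadratic test statistic has worst-case null tail $e^{-(1-\kappa)t/2}$, up to powers of $t$. The score statistic is thus the only member of the family that keeps the chi-square tail exponent under arbitrary relatedness.

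## 1 Introduction

Linear mixed models are the standard means of adjusting genetic association tests for relatedness (Kang et al., 2010; Zhou and Stephens, 2012). Extending Wakefield (2009), Wen (2014) obtained closed-form approximate Bayes factors (ABFs) for these models. The variance components are estimated under the null when $\kappa=0$, under the alternative when $\kappa=1$, and by a weighted compromise otherwise. Wen's experiments found the first choice conservative and the second anti-conservative in small samples.

These ABFs are supplied to a false discovery rate procedure that relies on a Bayes factor having null expectation one (Wen, 2013). That identity concerns exact Bayes factors, and it averages over the prior on the nuisance parameters. It says nothing about an ABF at the true heritability. The Laplace error bound does not help, because the expectation can be dominated by rare data sets on which the variance components are badly estimated. We therefore ask whether any value of $\kappa$ keeps the null expectation under control for all kinship matrices.

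A nonnegative statistic with null expectation at most one is called an e-value (Vovk and Wang, 2021). Group invariance yields e-values when the only unknown variance parameter is a scale (Pérez-Ortiz et al., 2024), but a general kinship matrix provides no such invariance for the heritability. Universal inference (Wasserman et al., 2020) permits a fitted denominator, whereas the ABF also uses the fit in its numerator. Dickhaus (2024) divides a Bayes factor by its largest null expectation, which leaves that expectation to be bounded. Ignatiadis et al. (2024) develop asymptotic e-values. The closest inequality is the self-normalized bound for symmetric variables (see de la Peña et al., 2004), in which each variance is replaced by the squared observation. That argument does not apply to variances pooled by maximum likelihood.

For mixed models, Dicker and Erdogdu (2017) and Ekvall and Bottai (2025) give finite-sample approximations whose errors depend on the spectrum of the design. Preinerstorfer and Pötscher (2016) show that Wald-type tests with estimated covariance can have size one.

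In this paper, we show that the ABF with $\kappa=0$ is an e-value up to an absolute constant, with no condition on the design. To our knowledge, this is the first bound of its kind with an estimated variance ratio. We then determine how far each other value of $\kappa$ can fail.

## 2 Model and Notations

We consider the model
$$y\sim {\rm N}\big(X\alpha+G\beta,\ \tau^{-1}(I+\lambda K)\big),$$
where $y$ holds $n$ phenotypes, $G$ holds the genotypes of $p$ SNPs, $K$ is positive semidefinite, $\lambda\ge0$ and $\tau>0$. We call $(X,G,K,\lambda,\tau)$, with arbitrary $n$, a *configuration*. The symbols ${\rm P}_0$ and ${\rm E}_0$ refer to $\beta=0$.

Let $m=n-{\rm rank}(X)\ge1$, and let the columns of $U$ be an orthonormal basis of the orthogonal complement of $X$. We apply Wen's construction to the error contrasts $U'y$. Write $\ell_0(\lambda,\tau)$ for their null log-likelihood and $\ell_1(\lambda,\tau)$ for their log-likelihood maximized over $\beta$.

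Let $(\check\lambda,\check\tau)$ be any measurable global maximizer of $(1-\kappa)\ell_0+\kappa\ell_1$. A fit with zero residual variance is allowed when $U'KU$ is nonsingular. For $\kappa=0$, this is the null REML fit.

Let $\check\beta$ and $\check V$ be the generalized least squares estimate and its variance at the fitted components. Define $Q(\kappa)=\check\beta'\check V^{-1}\check\beta$ and
$${\rm ABF}(W,\kappa)=\int\exp\Big(\beta'\check V^{-1}\check\beta-\tfrac12\beta'\check V^{-1}\beta\Big)\,{\rm N}(d\beta;0,W).\tag{2.1}$$
Evaluating the integral gives the formula in Proposition 1 of Wen (2014). Both quantities extend to collinear $G$, because the score $\check V^{-1}\check\beta$ and the information $\check V^{-1}$ remain defined.

## 3 Null Calibration of the Approximate Bayes Factors

Our main result is the following. The upper bound is proved in Appendices A–C, and the lower bounds in Section 5.

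**PROPOSITION 1.** *There is an absolute constant $C_0$ such that, for every configuration and every non-random positive semidefinite $W$,*
$${\rm E}_0\,{\rm ABF}(W,0)\le C_0 .$$
*The same bound holds with any non-random prior in place of ${\rm N}(0,W)$ in (2.1). Necessarily $C_0\ge1+\sqrt{2/(\pi e)}>1.48$. For each $\kappa\in(0,1]$, the supremum of ${\rm E}_0\,{\rm ABF}(W,\kappa)$ over configurations and $W$ is infinite, even with $p=1$.*

**Remark 1.** The heritability need not be consistently estimable, and its true value may lie on the boundary. The likelihood may have many modes, and $p$ may exceed $n$.

**Remark 2.** The proof establishes a general self-normalized inequality. Let $y\sim{\rm N}(0,\Sigma)$, and let $\hat\Sigma$ maximize the likelihood over a relatively closed two-dimensional convex cone of positive definite matrices containing $\Sigma$. Then
$${\rm E}\exp\big(\mu'\hat\Sigma^{-1}y-\tfrac12\mu'\hat\Sigma^{-1}\mu\big)\le C_0\quad\text{for every vector }\mu .$$

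**Remark 3.** Error contrasts are necessary. With ordinary maximum likelihood, one covariate suffices to destroy the bound (Section 5.3).

### 3.1 Tails of the frequentist test statistics

The statistic $Q(\kappa)$ runs from the score statistic at $\kappa=0$ to the Wald statistic at $\kappa=1$. The upper bound below is proved in Appendix D, and the other assertions in Section 5.1.

**PROPOSITION 2.** *Fix $p\ge1$ and $\kappa\in[0,1)$. For all $t\ge4$,*
$$c\,t^{-2}e^{-(1-\kappa)t/2}\ \le\ \sup{\rm P}_0\big(Q(\kappa)\ge t\big)\ \le\ C_{\kappa,p}\,t^{6+p/2}e^{-(1-\kappa)t/2},$$
*where $c>0$ is absolute and the supremum is over configurations with $p$ SNPs. For $\kappa=1$, the supremum equals one for every $t$.*

In the far tail, the worst-case inflation factor of $Q(\kappa)$ is therefore exactly $1/(1-\kappa)$.

## 4 Consequences for Genetic Association Analysis

### 4.1 Model averaging and false discovery rates

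Proposition 1 covers any fixed mixture of burden, SKAT and single-variant priors, at no cost for the number of models averaged.

Suppose $J$ phenotype–SNP set pairs are tested, and each true null follows its null mixed model. Order the ABFs with $\kappa=0$ decreasingly. Reject the first $j$, where $j$ is the largest index satisfying
$${\rm ABF}_{(j)}\ge C_0J/(qj).$$
The e-BH theorem (Wang and Ramdas, 2022) states that this rule, applied to e-values with $C_0$ replaced by one, has false discovery rate at most $q$ under any dependence. The displayed rule therefore has the same guarantee at every sample size.

### 4.2 Priors that depend on the fit

Wen (2014) recommends the standardized prior $W=\tau^{-1}\Phi$. Its fitted value is random, so the upper bound of Proposition 1 does not cover it.

However, ${\rm ABF}(W,\kappa)\le e^{Q(\kappa)/2}$ for every $W$. For fixed $p$ and $\kappa<1$, Proposition 2 thus gives
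$${\rm P}_0\big({\rm ABF}(W,\kappa)\ge b\big)\le b^{-(1-\kappa)+o(1)}\qquad(b\to\infty),$$
uniformly over configurations and over all data-dependent choices of $W$. Section 5.1 shows that standardized priors attain this exponent.

## 5 Extremal Examples

Here $e_i$ denotes a coordinate vector and $R=\sum_{i\ge3}y_i^2$. Throughout the paper, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c,C$ are positive absolute constants that may change from line to line.

### 5.1 Failure of every positive $\kappa$

Take no covariates, $G=e_2$, $\lambda=\tau=1$ and $n=\lceil t^2\rceil$. Let $K={\rm diag}(\gamma,t,0,\dots,0)$ with $\gamma=t^2e^{(1-\kappa)t}$. The estimate $\check\lambda$ minimizes
$$n\log\Big(\frac{y_1^2}{1+\lambda\gamma}+\frac{(1-\kappa)y_2^2}{1+\lambda t}+R\Big)+\log(1+\lambda\gamma)+\log(1+\lambda t).$$
The event
$$\{y_1^2\le1,\quad t\le y_2^2\le t+1,\quad |R/n-1|\le1/t\}$$
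has probability $\gtrsim t^{-2}e^{-(1-\kappa)t/2}$. On this event, comparison with $\lambda=0$ gives $\log(1+\check\lambda\gamma)\le(1-\kappa)t+C$. Hence $\check\lambda\lesssim t^{-2}$, $\check V=1+O(1/t)$ and $Q(\kappa)\ge t-C$. Replacing $t$ by $t+C$ proves the lower bound in Proposition 2.

For $W=t$ or $W=t/\check\tau$, the ABF is $\gtrsim t^{-1/2}e^{t/2}$ on the same event. Its null expectation is thus $\gtrsim t^{-5/2}e^{\kappa t/2}$, which is unbounded when $\kappa>0$.

For $\kappa=1$, take instead $K={\rm diag}(\gamma,0,\dots,0)$ and $G=e_1$. Then $\check\lambda=0$ always, and $Q(1)\to\infty$ in probability as $\gamma\to\infty$.

### 5.2 The constant exceeds one

Take $\kappa=0$, no covariates, $G=e_2$, $K={\rm diag}(0,\frac12,1,\dots,1)$, $\lambda=0$ and $\tau=1$. Parametrize the fit by $\vartheta=\lambda/(1+\lambda)$. As $n\to\infty$, twice the profile log-likelihood ratio converges locally uniformly on $[0,1)$ to
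$$-\log(1-\vartheta)-\log(1-\vartheta/2)-\frac{y_1^2\vartheta}{1-\vartheta}-\frac{y_2^2\vartheta}{2-\vartheta}.\tag{5.1}$$
For $y_1\ne0$, the maximizers stay away from 1. Their limit points therefore maximize (5.1), and the corresponding limit of $\check V$ is $1-\vartheta/2$.

Put $y_2=\sqrt W\zeta$ with $\zeta\ne0$, and let $W\to\infty$. Two disjoint regions contribute to the expectation.

*First region.* For fixed $y_1\ne0$, the unique maximizer is eventually $\vartheta=0$. The ABF times the null density converges to the standard normal density in $(y_1,\zeta)$. This region contributes 1.

*Second region.* Let $y_1=\chi e^{-y_2^2/2}$ with $0<|\chi|<\sqrt{2/e}$. At $1-\vartheta=y_1^2$, expression (5.1) tends to $\log\{2/(e\chi^2)\}>0$. For large $|y_2|$, positivity of (5.1) forces $1-\vartheta\le e^{-y_2^2/4}$. The ABF times the null density, in the variables $(\chi,\zeta)$, then converges to $(4\pi)^{-1/2}$ times the standard normal density of $\zeta$. This region contributes $\sqrt{2/(\pi e)}$.

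Applying Fatou's lemma to both limits gives $C_0\ge1+\sqrt{2/(\pi e)}$.

### 5.3 Ordinary maximum likelihood

Take $X=e_1$, $G=e_2$, $K={\rm diag}(\gamma_1,\gamma_2,0,\dots,0)$, $\lambda=\tau=1$ and $W=\gamma_2$. The ordinary null log-likelihood contains the term $-\frac12\log(1+\lambda\gamma_1)$, which forces the estimate of $\lambda$ to zero as $\gamma_1\to\infty$.

Next let $\gamma_2\to\infty$. Then $Q(0)\to n$, and $\check V/W\to\chi_1^2/n$ in distribution. The limiting ABF diverges in probability as $n\to\infty$, so the null expectation is unbounded.

## 6 Discussion

Finite-sample calibration under arbitrary relatedness singles out $\kappa=0$. Fitting under the null can still produce a spurious likelihood mode, as Section 5.2 shows. Proposition 1 says that all such modes together add only a bounded amount of expected evidence.

Our proof gives a very large value of $C_0$, so Section 4.1 establishes that a design-free correction exists without supplying a practical one. The best constant remains open. So does the boundedness of the null expectation for standardized priors and for models with three or more variance components.

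## Appendix A. Preliminaries

### A.1 Canonical form

Operations on vectors are coordinatewise, $\sum$ is the sum over coordinates, and $|\cdot|$ is the Euclidean norm.

Rotate the contrasts to diagonalize $U'KU$, with ordered eigenvalues, and divide each by its true standard deviation. Call the result $y$, and transform $G$ in the same way. Under the null, $y\sim{\rm N}(0,I_m)$.

The candidate variance vectors lie in a plane $\mathcal P$ containing $\mathbf1$. Let $\Omega$ be the set of positive vectors in $\mathcal P$. The candidates form a convex cone $\mathcal C$ that is closed in $\Omega$ and contains $\mathbf 1$.

For $\delta\in\mathcal P$ and $v\in\Omega$, the ratio $\delta_i/v_i$ is a linear fractional function of the $i$th eigenvalue, so it is **monotone in $i$**. In particular, $\mathcal P={\rm span}(\mathbf1,f)$ with $0=f_1\le\dots\le f_m=1$. If all eigenvalues coincide, any such $f$ may be used.

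We assume $m\ge2$. For $m=1$, the null fit is $y^2$, and symmetry with $\cosh z\le e^{z^2/2}$ bounds the null expectation by one. In that case we also have $Q(\kappa)\le1/(1-\kappa)$.

Let $\phi_v$ be the ${\rm N}(0,{\rm diag}\,v)$ density. Put
$$L_v(y)=\log\frac{\phi_v(y)}{\phi_{\mathbf 1}(y)},\qquad L(y)=\max_{v\in\mathcal C}L_v(y)=L_{\hat v}(y)\ge0.$$
The maximum is attained whenever all $y_i\ne0$. By (2.1) and Tonelli's theorem, it suffices to bound, uniformly in $\mu\in\mathbb R^m$,
$${\rm E}_0\frac{\phi_{\hat v}(y-\mu)}{\phi_{\hat v}(y)}=\int e^{-L(y)}\,\nu(dy),\qquad\nu(dy):=\phi_{\hat v(y)}(y-\mu)\,dy.\tag{A.1}$$

Fix $\mu$. For $v\in\Omega$, define
$$\rho=1/v,\quad x=y/\sqrt v,\quad u=\mu/\sqrt v,\quad\xi=x-u,\quad b=(\rho-1)^2/\rho,\quad d=\rho-1-\log\rho,$$
$$D(v)=\sum d,\qquad B(v)=\tfrac12\sum\log\frac{1+v}{2\sqrt v}.$$
Hats denote values at $\hat v$. We write ${\rm P}_v$ for the law with density $\phi_v(y-\mu)$, under which $\xi$ is standard normal.

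Elementary calculus gives $d\le b$ and $(\rho-1)^2\lesssim(1+\rho)d$. The $i$th term of $B$ is comparable to $\min(\log^2v_i,|\log v_i|)$, so $B\lesssim D$. A Gaussian integral gives
$$\int\sqrt{\phi_v(y-\mu)\phi_{\mathbf 1}(y)}\,dy\le e^{-B(v)}.\tag{A.2}$$

We equip $\Omega$ with the metric $\|\delta\|_v=|\delta/v|$ and its area measure ${\rm vol}$.

### A.2 Three lemmas

Call a nonnegative sequence *valley-shaped* if it is nonincreasing and then nondecreasing. Both $(\delta/v)^2$ and $b$ have this property. With $I$ ranging over the nonempty initial and final segments of $\{1,\dots,m\}$, put
$$M(\xi)=1+\max_I\frac{|\sum_{i\in I}(\xi_i^2-1)|}{(\#I)^{3/4}}+\frac{\big||\xi|^2-m\big|}{\sqrt m}.$$

**LEMMA 1.**

*(a) For standard normal $\xi$, ${\rm P}(M>T)\lesssim e^{-cT}$.*

*(b) For valley-shaped $w$,*
$$\Big|\sum w(\xi^2-1)\Big|\le2M\Big(\sum w\Big)^{3/4}(\max w)^{1/4}.$$
*In particular, $\sum w\xi^2\le3M\sum w$.*

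*(c) Let $c_0$ be a sufficiently small absolute constant, and let $\|\delta\|_v\le c_0/M(\xi)$. At least one of $\phi_{v\pm\delta}(y-\mu)$ is at least $\frac12\phi_v(y-\mu)$. With $y$ fixed, passing from $v$ to $v+\delta$ changes $M(\xi)$ by at most $\frac12$, $D$ by at most $(1+D)/100$, and $B$ by at most $(1+B)/100$.*

*Proof.* (a) For $T\ge1$, Bernstein's inequality bounds the tail for a segment of length $j$ by $2e^{-cT\sqrt j}$. Sum over $j$. The last term of $M$ is treated in the same way.

(b) The set $\{i:w_i>z\}$ consists of at most two such segments, of total size $N(z)$. The left side is at most $2M\int_0^{\max w}N(z)^{3/4}dz$, and Hölder's inequality applies.

(c) Put $\epsilon=\delta/v$. For $|\epsilon|\le\frac12$ and any vector $z$,
$$\log\phi_{v+\delta}(z)+\log\phi_{v-\delta}(z)\ge2\log\phi_v(z)-2\sum\epsilon^2z^2/v.\tag{A.3}$$
Together with (b), this gives the first claim. By Cauchy–Schwarz and (b), a segment sum of $\xi^2$ changes by at most
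$$2\Big(\sum\epsilon^2\xi^2\Big)^{1/2}(2M\,\#I)^{1/2}\le5c_0\sqrt{\#I}.$$
Finally, Taylor's formula shows that $d_i$ changes by $\lesssim|\epsilon_i|(d_i+\sqrt{d_i})+\epsilon_i^2(1+d_i)$. The sum is $\lesssim c_0(1+D)$. The terms of $B$ satisfy the same estimate. ∎

**LEMMA 2.** *For $R\ge0$, ${\rm vol}\{B\le R\}\lesssim(1+R)^4$.*

*Proof.* On this set, $|\log v|\lesssim1+R$. Divide it into $O((1+R)^2)$ pieces according to the integer parts of $\log v_1$ and $\log v_m$. For $v,v'$ in one piece, monotonicity gives $e^{-1}\le v'/v\le e$. The metric is thus comparable to a constant one on the piece, and
$$\|v'-v\|_v\lesssim|\log v'-\log v|\lesssim1+R.$$
Each piece therefore has area $\lesssim(1+R)^2$. ∎

**LEMMA 3.** *If $s\ge0$ and $L(y)\le s+1$, then*
$$|\hat x|^2=m,\qquad\sum\hat b\hat x^2\le2s+2+D(\hat v),\qquad\Big|\sum\log\hat v\Big|\lesssim(1+s)\sqrt m.$$

*Proof.* The derivative of $L_v$ in direction $\delta$ is $\frac12\sum(\delta/v)(x^2-1)$. The feasible directions $\pm\hat v$ give the first claim.

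The feasible direction $\mathbf1-\hat v$ gives $\sum(\hat\rho-1)\hat x^2\le\sum(\hat\rho-1)$. Adding the identity $\sum(\hat v-1)\hat x^2=2L+\sum\log\hat v$ gives the second.

For the third, put $r=|y|^2/m$. Comparison with $r\mathbf1$ gives $m(r-1-\log r)\le2L$, so $m|r-1|\lesssim(1+s)\sqrt m$. Now use $\sum\log\hat v=m(r-1)-2L$. ∎

## Appendix B. Spurious Fits Along a Ray

The difficult part of (A.1) comes from fits that greatly underestimate some variance. Such fits can occur on arbitrarily many scales. The idea is to hold the noise $\xi$ fixed and move $v$ away from the truth along a line. The likelihood ratio then tends to increase, so it can remain near a given level only briefly.

Fix $\sigma>0$ and put $v^*=\sigma f$. For $\theta=e^{-t}\le0.6$, let
$$v=v(t)=\theta\mathbf1+(1-\theta)v^*,\qquad y(t)=\mu+\sqrt{v(t)}\,\xi,$$
with one standard normal $\xi$ for all $t$. Define
$$\omega=1-v,\quad a=\frac{\theta(\rho-1)}{1-\theta},\quad k=\theta D(v),\quad h=\sum a\omega,\quad S=\sum a(x^2-1).$$
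The sequence $a$ is nonincreasing, with $-\frac32\le a_i\le a_1=1$. Since $\theta\rho\le1$,
$$a\omega=\frac{\theta b}{1-\theta},\qquad a^2\lesssim\theta b,\qquad1\le\sum a^2\lesssim k\le h.\tag{B.1}$$
Differentiation gives $\partial_t\log v=-a$, $\partial_ta=-a(1-a)$ and $|\partial_t\log h|\lesssim1$.

Fix $s\ge0$, $T\ge s+1$ and an absolute constant $C_1$. Let $A_t$ be the event that the following conditions hold at $v=v(t)$ and $y=y(t)$:

1. $v\in\mathcal C$ and $s-1\le L_v(y)\le L(y)\le s+1$;
2. $\sum bx^2\le C_1TD(v)$ and $|S|\le C_1\sqrt k$;
3. $T/4\le s+M(\xi)\le2T$.

Let $P_T$ be the probability of condition 3, which does not involve $t$.

**LEMMA 4.** $\displaystyle\int\sqrt k\ {\rm P}(A_t)\,dt\lesssim T^{32}P_T^{1/6}.$

*Proof.* Call $t$ a *visit* if $A_t$ occurs. The integral is the expectation of $\int_{\rm visits}\sqrt k\,dt$. We repeatedly use ${\rm P}(A)\le P_T^{1/6}{\rm P}(A)^{5/6}$ for $A\subseteq A_t$.

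*Step 1: times with a very large variance.* Suppose $\max|\omega_i|\ge k^{3/4}\theta^{-1/2}$.

Esseen's concentration inequality (see Petrov, 1995, Chapter 1) bounds the probability that a variable $Y$ lies in a given interval of length 2 by $C\int_0^1|{\rm E}e^{izY}|\,dz$. Here $L_v$ is a constant minus $\frac12\sum\omega x^2$. Its characteristic function has modulus at most $\prod_i(1+\omega_i^2z^2)^{-1/4}$.

The $4/5$ power of this product is at most $(z\max|\omega_i|)^{-2/5}$. For $z\le1$, its $1/5$ power is at most $e^{-ckz^2}$, because
$$\log(1+\omega^2z^2)\ge z^2\log(1+\omega^2)\gtrsim z^2\theta d.$$
Hence
$${\rm P}(A_t)\lesssim(\max|\omega_i|)^{-2/5}k^{-3/10}\le\theta^{1/5}k^{-3/5}.$$
These times contribute $\lesssim P_T^{1/6}\int\theta^{1/6}dt\lesssim P_T^{1/6}$.

We discard them from now on, and replace the weight $\sqrt k$ by the larger $\sqrt h$. At the remaining times, $\theta(\rho+v)\lesssim h^{3/4}$. By (B.1),
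$$\max(a\omega)\lesssim h^{3/4},\qquad a^2(1+v^*)^2\lesssim h^{3/4}a\omega.$$
Put $\eta=\sum a^2(1+v^*)^2u^2$, a non-random function of $t$. Let $h_*=CT^{16}$ with $C$ large. Using $u=x-\xi$, conditions 2 and 3, and Lemma 1(b), we find that every visit satisfies
$$\eta\lesssim Th^{7/4},\qquad\sum a\omega\xi^2\ge h-CTh^{15/16}.\tag{B.2}$$
The last bound is at least $h/2$ when $h\ge h_*$.

*Step 2: $\eta$ cannot stay long at one level.* We claim that, for $H\ge1$ and $N>0$,
$${\rm Leb}\{t:h\le H,\ N<\eta\le2N\}\lesssim H.\tag{B.3}$$
Take any $t_0$ in this set. It suffices to bound the part after $t_0$.

Each nonzero term $\eta_i$ satisfies $\partial_t\log\eta_i=3a_i-2$. Terms with $a_i(t_0)\le\frac12$ decay at rate at least $\frac12$, so their sum is below $N/2$ after time $t_0+3$.

By (B.1), there are $O(H)$ other terms. Each satisfies $\int\eta_i1(\eta_i\le2N)\,dt\lesssim N$. Indeed, its logarithmic derivative is nonincreasing, and lies in $(-\frac12,\frac12)$ for a time of at most $\log5$. On the part of the set after $t_0+3$, these terms sum to at least $N/2$. This proves (B.3).

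*Step 3: comparison of two visits.* Let $t<t''$ be visits and let $t\le t'\le t''$. Put $r'=1-e^{t-t'}$ and $r=1-e^{t-t''}$. Unmarked quantities refer to time $t$, so that $v(t')=v(1-r'a)$ and $v(t'')=v(1-ra)$.

By convexity, $v(t')\in\mathcal C$. Condition 1 therefore gives
$$\Delta:=L_{v(t')}(y(t''))-L_{v(t)}(y(t))\le2.$$
Direct expansion yields
$$\begin{aligned}2\Delta+r'S={}&\sum\{-\log(1-r'a)-r'a\}-\sum\frac{r'^2a^2u^2}{1-r'a}+\sum\Big\{ra\omega+\frac{r'(r-r')a^2}{1-r'a}\Big\}\xi^2\\&+2\sum\Big\{\frac{ra\omega}{1+\sqrt{1-ra}}+r'a\Big(1-\frac{\sqrt{1-ra}}{1-r'a}\Big)\Big\}u\xi .\end{aligned}$$
Define
$$Z=\max_j\Big|\sum_{i\le j}a_i\omega_iu_i\xi_i\Big|+\max_j\Big|\sum_{i\le j}a_iu_i\xi_i\Big|.$$
Lévy's maximal inequality gives ${\rm P}(Z>z)\lesssim e^{-z^2/(8\eta)}$, and $Z=0$ if $\eta=0$.

Since $a$ is monotone, summation by parts bounds the last line of the expansion in absolute value by $C\{r+r'/(1-r')\}Z$. The terms of the first sum are nonnegative, and $a_1=1$. Consequently,
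$$4\ge-\log(1-r')-r'-r'|S|-\frac{r'\eta}{1-r'}+r\sum a\omega\xi^2-C\Big(r+\frac{r'}{1-r'}\Big)Z.\tag{B.4}$$

*Step 4: visits with $h\ge h_*$.* Suppose that $Z\le ch$ at such a visit $t$, with $c$ small. Taking $r'=0$ in (B.4) and using (B.2) gives $r\le16/h$. All later visits therefore lie within $C/h(t)$ of $t$. Since $\log h$ is Lipschitz, their total weight is $O(1)$. Letting $t$ approach the infimum of these visits shows that they contribute $\lesssim P_T$.

For visits with $Z>ch$, group the times by dyadic values $h\asymp H$ and $\eta\asymp N$. By (B.2) and (B.3), they contribute
$$\lesssim P_T^{1/6}\sum_{H\gtrsim h_*}\ \sum_{N\lesssim TH^{7/4}}H^{3/2}e^{-cH^2/N}\lesssim P_T^{1/6},$$
because $H^2/N\gtrsim H^{3/16}$ throughout the sum.

*Step 5: visits with $h<h_*$.* Let $R=C\sqrt{h_*}$, with $C$ large enough that $R\ge|S|+9$ at these visits. There are three cases.

- Suppose $\eta\le e^{-3R}$ and $Z\le e^{-5R/4}$. For $C$ large, (B.4) with $t'=t+R$ rules out any visit after $t+R$. Visits of this type occupy a set of length at most $R$.
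- Times with $e^{-3R}<\eta\lesssim Th_*^{7/4}$ have total length $\lesssim h_*R$, by (B.3).
- Visits with $\eta\le e^{-3R}$ and $Z>e^{-5R/4}$ have expected length $\lesssim P_T^{1/6}h_*\sum_N\exp(-ce^{-5R/2}/N)$. The sum runs over dyadic $N\le e^{-3R}$ and is bounded.

The weight is at most $\sqrt{h_*}$ in each case. The total contribution is $\lesssim h_*^2P_T^{1/6}\asymp T^{32}P_T^{1/6}$. ∎

## Appendix C. Proof of the Upper Bound in Proposition 1

By (A.1), it suffices to prove that, for every integer $s\ge0$,
$$\nu\{s\le L<s+1\}\lesssim e^{s/2}.\tag{C.1}$$

Write $v\sim\hat v$ if $\|v-\hat v\|_{\hat v}\le c_0/M(\hat\xi)$. This ball has area $\asymp M(\hat\xi)^{-2}$. By Lemma 1(c), $\phi_v(y-\mu)\ge\frac12\phi_{\hat v}(y-\mu)$ on a fixed proportion of it. Averaging over the ball gives, for any measurable $F$,
$$\nu(F)\lesssim\int_\Omega{\rm E}_v\big[M(\xi)^2\,1(y\in F,\ v\sim\hat v)\big]\,{\rm vol}(dv).\tag{C.2}$$

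Put $T_0=s+M(\hat\xi)$. We partition $\{s\le L<s+1\}$ according to the first of the following conditions that holds:

- $F_1$: $\min\hat v\ge0.55$.
- $F_2$: $\phi_{\hat v}(y-\mu)\le e^{B(\hat v)}\phi_{\mathbf 1}(y)$.
- $F_3$: the ball $\{v:\|v-\hat v\|_{\hat v}\le c_0\}$ is not contained in $\mathcal C$.
- $F_4$: $T_0\ge c_2\sqrt m$, where $c_2$ is a small constant chosen in C.3.
- $F_5$: none of the above.

### C.1 No variance is greatly underestimated

Let $y\in F_1$ and $v\sim\hat v$, so that $\rho\le2$. In this range $b\ge\frac32d$. Indeed, the difference vanishes at $\rho=1$ and has derivative $(1-1/\rho)(1/\rho-\frac12)$. Also $d\lesssim\log(1+b)$ in this range.

It follows that, for a small absolute $c_1\le1$,
$$\log(1+c_1b)\ge\tfrac43c_1d.\tag{C.3}$$
For $c_1b\le\frac15$, use $\log(1+c_1b)\ge0.9c_1b$. Otherwise, use $d\lesssim\log(1+c_1b)+\log(1/c_1)$.

Let $\varepsilon_i=\sup\{|\delta_i|/v_i:\delta\in\mathcal P,\ \|\delta\|_v\le1\}$. Then $\sum\varepsilon^2=2$, the trace of a rank-two projection. Moreover, $|\hat\rho_i-\rho_i|\le4c_0\varepsilon_i\rho_i$.

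Put $b'=(0.99b-\varepsilon^2)_+$. Since $(\hat\rho-1)^2\ge0.99(\rho-1)^2-100(\hat\rho-\rho)^2$, we have
$$\hat b\hat x^2=(\hat\rho-1)^2y^2\ge b'x^2.$$
Lemmas 1(c) and 3 now give $\sum b'x^2\le2s+3+1.02D(v)$.

By (C.3), $\log(1+c_1b')\ge1.3c_1d-c_1\varepsilon^2$. Whatever the mean of $x$,
$${\rm E}_v\exp\Big(-\tfrac{c_1}2\sum b'x^2\Big)\le\prod_i(1+c_1b_i')^{-1/2}.$$
Chernoff's bound thus yields ${\rm P}_v(y\in F_1,\ v\sim\hat v)\lesssim e^{c_1s-0.14c_1D(v)}$. By (C.2), Cauchy–Schwarz and Lemma 2, $\nu(F_1)\lesssim e^{s/2}$.

### C.2 Three exceptional sets

On $F_2$, we have $\phi_{\hat v}(y-\mu)\le\phi_{\hat v}(y-\mu)^{3/4}\{e^{B(\hat v)}\phi_{\mathbf 1}(y)\}^{1/4}$. Average as in (C.2), then apply Cauchy–Schwarz, (A.2) and Lemma 2:
$$\nu(F_2)\lesssim\int e^{0.26B}\,{\rm E}_v\Big[M^2\Big(\frac{\phi_{\mathbf 1}(y)}{\phi_v(y-\mu)}\Big)^{1/4}\Big]\,d{\rm vol}\lesssim\int e^{-0.24B}\,d{\rm vol}\lesssim1.$$

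On $F_3$, every $v\sim\hat v$ is within distance $3c_0$ of a boundary point $v^0\in\Omega$ of $\mathcal C$. By Lemma 3, $|\sum\log v^0|\lesssim(1+s)\sqrt m$. The boundary consists of at most two half-lines from the origin. On each, this restriction leaves an arc of length $\lesssim1+s$. Thus (C.2) gives $\nu(F_3)\lesssim1+s$.

On $F_4\cup F_5$, the inequality defining $F_2$ fails. Since $|\hat x|^2=m$,
$$B(\hat v)<L+\tfrac12(m-|\hat\xi|^2)\le2T_0\sqrt m.\tag{C.4}$$
On $F_4$, this implies $B(v)\lesssim(s+M(\xi))^2$ for $v\sim\hat v$. The law of $\xi$ under ${\rm P}_v$ does not depend on $v$. Hence (C.2) and Lemma 2 give
$$\nu(F_4)\lesssim{\rm E}[M^2(s+M)^8]\lesssim(1+s)^8.$$

### C.3 The remaining fits

Reversing the order of the coordinates preserves the setting. It therefore suffices to treat the part of $F_5$ where $\hat v$ is nondecreasing. There,
$$\hat v=\hat\theta\mathbf1+(1-\hat\theta)\hat\sigma f,\qquad\hat\theta<0.55,\quad\hat\sigma\ge0.$$
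For $T$ a power of two, let $F_{5,T}$ be the subset on which $T/2<T_0\le T$. If it is nonempty, then $s+1\le T\le2c_2\sqrt m$.

*Few rays occur.* Put $w=(\sigma f-1)/(\sigma f+1)$ and $\Gamma(\sigma)=\sum w$. For $\theta\le0.6$, both $w_i^2$ and $|\log v_i-2(1-\theta)w_i|$ are bounded by a constant times the $i$th term of $B(v)$. Near $v_i=1$, this is Taylor's formula. Elsewhere, that term is $\gtrsim1+|\log v_i|$.

Lemma 3 and (C.4) therefore give
$$|\Gamma(\hat\sigma)|\lesssim T\sqrt m,\qquad\sum\hat w^2\lesssim T\sqrt m.$$
For small $c_2$, the second quantity is at most $m/2$, and in particular $\hat\sigma>0$.

The derivative $d\Gamma/d\log\sigma=\frac12\sum(1-w^2)$ is then at least $m/4$ at $\hat\sigma$. Its logarithm is 1-Lipschitz in $\log\sigma$. Two possible values of $\log\hat\sigma$ at distance $z$ must thus satisfy $m(1-e^{-z})\lesssim T\sqrt m$. For small $c_2$, all possible values lie in a non-random interval of length $\lesssim T/\sqrt m$.

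*Averaging over rays.* For $y\in F_{5,T}$, consider $v=\hat v+\delta$, where
$$\delta=z_1(\hat v-\hat\theta\mathbf1)+z_2\hat a\hat v,\qquad|z_1|\le\frac{c_3}{T\sqrt m},\qquad|z_2|\le\frac{c_3}{T\sqrt{\hat k}},$$
and $c_3$ is small. By (B.1), $\|\delta\|_{\hat v}\le c_0/T$. Thus $v\in\mathcal C$, Lemma 1(c) applies, and condition 3 holds.

The ray coordinates of $v$ are
$$\theta=\hat\theta(1+z_2)\le0.6,\qquad\sigma=\hat\sigma\Big(1+z_1\frac{1-\hat\theta}{1-\theta}\Big).$$
Hence $dz_1\,dz_2\asymp d\log\sigma\,dt$, and $\log\sigma$ lies in a non-random interval $J_T$ of length $\lesssim T/\sqrt m$. Since $D(\hat v)>0.2$, we also have $k\asymp\hat k$.

We next verify conditions 1 and 2. By (B.1) and Lemma 3,
$$\sum(\delta/\hat v)^2(1+\hat x^2)\lesssim z_1^2m+z_2^2T\hat k\lesssim c_3^2/T.\tag{C.5}$$
The gradient of $L_v$ vanishes at the interior point $\hat v$. Its Hessian in directions $\delta,\delta'$ is $\sum(\delta\delta'/v^2)(\frac12-x^2)$. So (C.5) gives $L_v(y)\ge L(y)-1$, which proves condition 1.

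Next, since $1/\theta\lesssim D(v)$,
$$\sum bx^2\le2\sum\hat b\hat x^2+2\sum(\rho-\hat\rho)^2y^2\lesssim TD(v)+1/\theta\lesssim TD(v).$$
It follows that $\sum a^2(1+x^2)\lesssim Tk$. The derivative of $L_v$ in direction $av\in\mathcal P$ is $S/2$. The Hessian formula, Cauchy–Schwarz and (C.5) give $|S|\lesssim\sqrt k$. This is condition 2, for a suitable absolute $C_1$.

By Lemma 1(c), $\phi_v(y-\mu)\ge\frac12\phi_{\hat v}(y-\mu)$ on at least half of the $(z_1,z_2)$ rectangle. Averaging over the rectangle, integrating in $y$ and applying Lemma 4, we obtain
$$\nu(F_{5,T})\lesssim T^2\sqrt m\int_{J_T}\int\sqrt k\ {\rm P}(A_t)\,dt\,d\log\sigma\lesssim T^{35}P_T^{1/6}.$$
By Lemma 1(a), the sum over $T$ is $\lesssim(1+s)^{35}$. This proves (C.1), and with it Proposition 1. ∎

## Appendix D. Proof of the Upper Bound in Proposition 2

Let $\Pi_v$ be the orthogonal projection onto the column space of ${\rm diag}(v)^{-1/2}G$, and put $Q_v=|\Pi_vx|^2$. The fit $\check v$ maximizes $\phi_v(y)e^{\kappa Q_v/2}$. Hence $\phi_{\mathbf 1}(y)\le\phi_{\check v}(y)e^{\kappa Q(\kappa)/2}$.

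Put $\gamma=1/t$, $\kappa'=1-3\gamma$ and
$$\psi_v(y)=\phi_v(y)e^{\kappa'Q_v/2}=\max_\beta\ \phi_v(y)^{1-\kappa'}\phi_v(y-G\beta)^{\kappa'}.$$
On the event $t\le Q(\kappa)<t+1$,
$$\phi_{\mathbf 1}(y)\lesssim e^{-(1-\kappa)t/2}\,\phi_{\mathbf 1}(y)^\gamma\,\psi_{\check v}(y)^{1-\gamma}.$$

Fix $\beta$ at its optimum for $\check v$. The expression being maximized then equals $\phi_v(z)$, where $z^2=(1-\kappa')y^2+\kappa'(y-G\beta)^2$. At $v=\check v$, we have $z^2/v\le2x^2+2(\Pi_vx)^2$.

By (A.3) and Lemma 1 with $\mu=0$, it follows that $\psi_v\ge\frac12\psi_{\check v}$ on a fixed proportion of the ball of radius $c/(M(x)+t)$ about $\check v$. Averaging over this ball bounds the probability of the event by a constant times
$$e^{-(1-\kappa)t/2}\int_\Omega{\rm E}\Big[(M(x)+t)^2\,(\phi_{\mathbf 1}/\phi_v)^\gamma\,e^{(1-\gamma)\kappa'Q_v/2}\Big]\,{\rm vol}(dv).$$
The expectation is under $y\sim\phi_v$. Thus $x$ is standard normal, and $Q_v$ is chi-square with at most $p$ degrees of freedom.

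Apply Hölder's inequality with exponents $1/\gamma$, $1/(2\gamma)$ and $1/\kappa'$. By Lemma 1(a), (A.2) and the chi-square moment generating function, the three factors are bounded by $Ct^2$, $e^{-2B(v)/t}$ and $t^{p/2}$. Lemma 2 gives $\int e^{-2B/t}\,d{\rm vol}\lesssim t^4$. Therefore
$${\rm P}_0\big(t\le Q(\kappa)<t+1\big)\lesssim t^{6+p/2}e^{-(1-\kappa)t/2}.$$
Summing over $t,t+1,\dots$ completes the proof. ∎
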